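# The Worst-Case Error of the Trimmed Graphical Lasso under Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Trimmed Graphical Lasso of Yang and Lozano fits a sparse Gaussian graphical model while discarding the least likely observations. Its known guarantees allow $O(\sqrt n)$ outliers, but they degrade with the size of the outliers and require $n\gtrsim p^2\log p$. We determine what $m$ arbitrary outliers can do when $p\ge n$. For every well-conditioned model of bounded degree and $\log p\ll m\ll n$, the worst-case Stein loss of the global optimum is $(1+o(1))mp/n$. The outlier-free rate therefore survives if and only if $m=O(\log p)$. When $p\gg n\log p$, one outlier can escape trimming and give almost any chosen node about $p/\log^2p$ false edges. We also bound the error of every local optimum, and show that the worst one essentially matches the worst case of the untrimmed estimator. Finally, placing a floor under the Mahalanobis distances lets the global optimum tolerate order $\sqrt{n\log p}$ arbitrary outliers.

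## 1 Introduction

A Gaussian graphical model (GGM) encodes conditional independence among $p$ variables through the zeros of a precision matrix $\Theta^*$. The standard high-dimensional estimator is the Graphical Lasso [3, 4]. With $n$ clean samples and $k$ nonzero off-diagonal entries, its benchmark squared error is $(p+k)\log p/n$ [5].

To protect it against outliers, Yang and Lozano [1] proposed optimizing jointly over the precision matrix and the choice of $h$ samples to keep. They bounded the error of its local optima, and Yang, Lozano and Aravkin [2] extended the theory to other losses. For GGMs, both papers assume that the matrix of outliers has squared spectral norm at most $f\sqrt{h\log p}$, and their bounds grow with $f$. Such outliers contribute at most $f\sqrt{\log p/h}$ to each entry of the sample covariance, which the prescribed penalty absorbs even without trimming. Both papers also need $n\gtrsim\|\Theta^*\|_1^2\log p$. They therefore leave open what trimming achieves against gross outliers, or when $p\ge n$.

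For other robust versions of the Graphical Lasso, the literature provides breakdown points [6, 7, 9], influence functions in fixed dimension [8], and error bounds under cellwise contamination [7]. Sparse estimators built on different principles tolerate arbitrary outliers [10, 11]. The closest precedent for our question concerns the unpenalized minimum covariance determinant (MCD). Tight clusters of outliers are known to attract it, and its bias grows quickly with the dimension [12, 13]. We exploit the same attraction, but its effect here is different. Retained outliers can only inflate the MCD covariance. We show that with the $\ell_1$ penalty they can make the estimated *precision* explode.

Our contributions are as follows.

- We find the worst-case loss of the global optimum, including its leading constant (Theorems 1 and 2). The lower bound holds at every well-conditioned model of bounded degree. One outlier is enough to create a spurious hub (Corollary 2).
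- We bound the error of every local optimum, and of the ordinary Graphical Lasso, under arbitrary outliers. We give a nearly matching lower bound (Theorems 3 and 4).
- We give a small modification of the objective that makes the excess loss quadratic in the fraction of outliers (Theorem 5).

For bounded degree, the usual penalty level and an outlier fraction $\epsilon$, the results are these.

| Estimator | Loss due to outliers | Outliers tolerated at the clean rate |
|---|---|---|
| Graphical Lasso, or worst trimmed local optimum | $O(p\sqrt{\epsilon\log p})$, sharp up to a logarithm | none |
| Trimmed, global optimum | $(1+o(1))\,p\epsilon$ | order $\log p$ |
| Trimmed with a floor, global optimum | $O(p\epsilon^2)$ | at least order $\sqrt{n\log p}$ |

## 2 Problem Setup and Arbitrarily Corrupted Gaussian Graphical Models

**Notation.** We write $\langle\cdot,\cdot\rangle$ for the trace inner product. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_{1,\rm off}$ omits the diagonal. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$.

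**Setup.** Let $Z_1,\dots,Z_n$ be i.i.d. $N(0,\Sigma)$ with $\Sigma^{-1}=\Theta^*$. An adversary replaces the samples in a set $B$, with $|B|\le m$, by arbitrary vectors. We observe $X_1,\dots,X_n$, where $X_i=Z_i$ for $i\in G:=B^c$.

Let $\theta_1\le\dots\le\theta_p$ be the eigenvalues of $\Sigma\Theta$. We measure error by
$$D(\Theta)=\sum_i(\theta_i-1-\log\theta_i),\qquad W(\Theta)=\sum_i(\sqrt{\theta_i}-1)^2 .$$
The first is Stein's loss, which is twice the Kullback–Leibler divergence. The second is the squared Wasserstein distance from the law of $\Theta^{1/2}Z_1$ to $N(0,I)$. We have
$$D-W=\sum_i\chi(\theta_i),\qquad \chi(x):=2(\sqrt x-1)-\log x\ge0. \tag{1}$$
So an upper bound on $D$, or a lower bound on $W$, applies to both losses.

### 2.1 The Trimmed Graphical Lasso

Put $S_w=\frac1h\sum_iw_iX_iX_i^\top$. The estimator minimizes
$$\mathcal L(\Theta,w)=\langle S_w,\Theta\rangle-\log\det\Theta+\lambda\|\Theta\|_{1,\rm off} \tag{2}$$
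over $\Theta\succ0$ and *feasible* weights, meaning $w\in[0,1]^n$ with $\sum_iw_i=h$. The case $h=n$ is the Graphical Lasso. As in the algorithm of [1], we do not enforce the side constraint $\|\Theta\|_1\le R$, though we comment on it below.

We assume the following throughout.

**(C-1)** The eigenvalues of $\Theta^*$ lie in $[1/\kappa,\kappa]$. It has at most $d$ nonzero entries per row and at most $k$ nonzero off-diagonal entries.

**(C-2)** $5\le n\le p$ and $C_0\sqrt{\log p/n}\le\lambda\le c_0/d$.

**(C-3)** The integers $m\ge1$ and $h\le n$ satisfy $\tau:=(n-h+m)/n\le c_0$.

Here $C_0$ is large and $c_0$ is small. These constants, like $C$ and $C_1$ below, depend only on $\kappa$. We set
$$\epsilon=m/h,\qquad \rho=\sqrt{\tau\log(e/\tau)},\qquad \delta_0=C_1(\lambda d+\rho),$$
where $C_1\ge1$ is large and $c_0$ is small enough that $\delta_0\le1/2$.

## 3 Statistical Guarantees and Their Sharpness

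All results hold on one event, defined in Lemma 1. It depends only on the $Z_i$ and has probability at least $1-3/p$. The upper bounds hold on it simultaneously for all choices of outliers. Proofs are in the Appendix.

**Theorem 1.** *Let $h\le n-m$ and $\delta\in[\delta_0,1/2]$. Every global optimum of (2) satisfies*
$$D(\widehat\Theta)\le(1+C\delta)\,\epsilon p+\frac C\delta\lambda^2(p+k),\qquad \lambda\|\widehat\Theta-\Theta^*\|_1\le C\big(\epsilon p+\lambda^2(p+k)\big).$$

The term $\epsilon p$ has a simple origin. A good sample contributes about $p/h$ to the objective, so exchanging it for an outlier saves at most about that much. Our main result is that an adversary can convert all of this saving into error. For lower bounds we use an asymptotic regime.

**(C-4)** $n\to\infty$ and $\tau\to0$, while $\kappa$, $d$, $\log p/\log n$ and $\lambda\sqrt{n/\log p}$ stay bounded.

The fraction $\tau$ may vanish arbitrarily slowly, so the number of trimmed samples may far exceed $m$.

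**Theorem 2.** *Assume (C-4), $h\le n-m$ and $mp/(n\log p)\to\infty$. For every $\Theta^*$, there is a choice of at most $m$ outliers under which every global optimum satisfies*
$$W(\widehat\Theta)\ge(1-o(1))\,mp/n .$$

**Corollary 1.** *Assume (C-4) and $h\le n-m$. If $m/\log p\to\infty$, the worst-case values of $D(\widehat\Theta)$ and $W(\widehat\Theta)$ are both $(1+o(1))mp/n$. The worst-case loss is $O(p\log p/n)$ if and only if $m=O(\log p)$.*

In the range $m=O(\sqrt n)$ studied in [1], all of the damage can be aimed at one node.

**Corollary 2.** *Assume the conditions of Theorem 2 and $m=o(\sqrt{n\log p})$. For all but $o(p)$ nodes $j$, there is a vector $x$, not depending on the sample, with the following property. If the first $m$ samples are replaced by $x$, then every global optimum gives $x$ positive weight and satisfies*
$$\widehat\Theta_{jj}=(1+o(1))\,\frac{mp}{n}\,\Theta^*_{jj}.$$
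*It also has at least $(1-o(1))\min\{p/(4d),\,mp/\log^2p\}$ false edges at $j$.*

This includes $m=1$ as soon as $p\gg n\log p$. Moreover, $\|\Theta-\Theta^*\|_F\le\kappa(2\sqrt W+W)$. Hence for $\log p\ll m\ll\sqrt{n\log p}$, the worst-case entrywise, spectral and Frobenius errors are all of order $mp/n$.

The side constraint does not prevent this. The optima in Corollary 2 have $\|\widehat\Theta-\Theta^*\|_1=o(p)$, so they remain the optima whenever $R\ge(1+c)\|\Theta^*\|_1$ for a fixed $c>0$.

To see the idea, take $\Theta^*=I$ and one outlier $M(e_j+y)$, where $M$ is huge and $y$ is spread thinly over many other coordinates. Consider the star-shaped model in which variable $j$ has variance $M^2$ and the others equal $y$ times variable $j$ plus unit noise. Under this model the outlier has squared Mahalanobis distance $1$, while the average for good samples rises by about $\|y\|_2^2$. Keeping the outlier is thus profitable until $\|y\|_2^2\approx p/h$. The outlier could be absorbed at a lower likelihood cost by a dense block on the support of $y$, but the penalty makes that too expensive.

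**When the Optimum Is Only Local.** The algorithms of [1] return local optima. The next bound covers these, because it holds for any weights at all.

**Theorem 3.** *Let $w$ be any feasible weight vector and let $\widetilde\Theta$ minimize $\mathcal L(\cdot,w)$. Then*
$$W(\widetilde\Theta)+\lambda\|\widetilde\Theta-\Theta^*\|_1\le C\big(\lambda p\sqrt m+\lambda^2(p+k)\big).$$

Under (C-4), all but $o(p)$ eigenvalues of $\Sigma\widetilde\Theta$ therefore tend to $1$ whenever $m=o(n/\log p)$. This is true even of the untrimmed Graphical Lasso, which one outlier breaks down in the classical sense [9].

**Theorem 4.** *Assume (C-4), $p\ge2n$ and $m=o(n/\log p)$. Let either $h\le n-m$ or $h=n$. For every $\Theta^*$ and large $n$, there are at most $m$ outliers and a local minimum of (2) with*
$$W(\widetilde\Theta)\ge c\,\lambda p\,\max\Big\{1,\ \sqrt m\,\frac{\log m}{\log p}\Big\},\qquad c=c(\kappa,d)>0 .$$

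Theorem 3 is thus sharp up to constants when $m$ is bounded or is at least a fixed power of $p$. Between these ranges a gap of at most a logarithmic factor remains.

**When the Distances Are Floored.** The attack in Theorem 2 works because (2) rewards a sample for having a Mahalanobis distance far below the typical value. To remove this reward, minimize
$$\frac1h\sum_iw_i\max\Big\{X_i^\top\Theta X_i,\ p-3\sqrt{p\log p}\Big\}-\log\det\Theta+\lambda\|\Theta\|_{1,\rm off} \tag{3}$$
over the same domain. The problem is still biconvex. Discounting unusually small distances follows an idea from Rocke's high-dimensional S-estimators [14].

**Theorem 5.** *Let $h\le n-m$. Every global optimum of (3) satisfies*
$$D(\widehat\Theta)+\lambda\|\widehat\Theta-\Theta^*\|_1\le C\big(\epsilon^2p+\lambda^2(p+k)\big).$$

The clean rate now survives $O(\sqrt{n\log p})$ outliers of any size. Theorems 1 and 5 concern global optima, and we do not claim an efficient algorithm for finding them.

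# Appendix

## A Useful lemmas

For $\Theta\succ0$, write $\Delta=\Theta-\Theta^*$, $T=\Sigma^{1/2}\Theta\Sigma^{1/2}$ and $H=T^{1/2}-I$. Then
$$W(\Theta)=\|H\|_F^2,\qquad \Sigma^{1/2}\Delta\Sigma^{1/2}=2H+H^2. \tag{4}$$
If $\Theta$ minimizes $\mathcal L(\cdot,w)$, the optimality conditions give a matrix $\Gamma$ with $\|\Gamma\|_\infty\le1$ and
$$\Theta^{-1}=S_w+\lambda\Gamma,\qquad \langle S_w,\Theta\rangle=p-\lambda\|\Theta\|_{1,\rm off}. \tag{5}$$
We call $x^\top\Theta x$ the *distance* of $x$. Note that (C-2) gives $\lambda^2p\ge\log p\ge1$.

The first lemma is a stability statement of the kind used in robust sparse estimation [10].

**Lemma 1.** *With probability at least $1-3/p$, both of the following hold.*

*(a) For all $i$, $\ -3\sqrt{p\log p}\le Z_i^\top\Theta^*Z_i-p\le7\sqrt{p\log p}$.*

*(b) For every $A\subseteq[n]$ with $|A|\ge h-m$, there are symmetric $E_1,E_2$ such that*
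$$\frac1{|A|}\sum_{i\in A}Z_iZ_i^\top=\Sigma+E_1+E_2,\qquad\|E_1\|_\infty\le\lambda/2,\qquad\|E_2\|_F\le C\rho.$$

*Proof.* By [16, Lemma 1], $-2\sqrt{px}\le\chi^2_p-p\le2\sqrt{px}+2x$ with probability at least $1-2e^{-x}$. Taking $x=2\log p$ and a union bound, (a) fails with probability at most $2/p$.

For (b), let $E_A$ be the left side minus $\Sigma$, and put $u=\lceil n\rho^2/\log p\rceil$. Then $u\log p\le2n$. For fixed $A$ and fixed $N$ with $\|N\|_F=1$, Bernstein's inequality for Gaussian quadratic forms gives
$$\mathbb P\big(\langle N,E_A\rangle>C\sqrt{x/n}\big)\le e^{-x}\qquad(x\le10n).$$
There are at most $e^{n\rho^2}\le p^u$ sets $A$ and at most $p^{2u}$ sets of $u$ entries. The unit sphere on each set of entries has a $\frac12$-net of size at most $5^u\le p^u$. Take $x=5u\log p$. With probability at least $1-1/p$, any $u$ entries of any $E_A$ then have Euclidean norm at most $C\sqrt{u\log p/n}$.

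For large $C_0$, it follows that fewer than $u$ entries exceed $\lambda/2$ in absolute value. Let $E_2$ consist of those entries. If $u=1$, then $E_2=0$. Otherwise $u\log p\le2n\rho^2$, so $\|E_2\|_F\le C\rho$. ∎

From here on we argue deterministically on this event.

**Lemma 2.** *Let $w\in[0,1]^n$ be supported on $G$, with $\sum_iw_i=(1-\eta)h$ and $0\le\eta\le\epsilon$. For all $\Theta\succ0$ and $\delta\in[\delta_0,1/2]$,*
$$\mathcal L(\Theta,w)-\mathcal L(\Theta^*,w)\ge D(\Theta)-\delta W(\Theta)+\frac\lambda2\|\Delta\|_1-\frac C\delta\big(\lambda^2(p+k)+\epsilon\eta p\big).$$

*Proof.* Both sides are affine in $w$, and the admissible $w$ form a polytope with $0/1$ vertices. So we may assume that $w$ is an indicator vector, and then $S_w=(1-\eta)(\Sigma+E_1+E_2)$.

Let $\mathcal S$ be the support of $\Theta^*$, including the diagonal. Then $\|\Theta\|_{1,\rm off}-\|\Theta^*\|_{1,\rm off}\ge\|\Delta\|_1-2\|\Delta_{\mathcal S}\|_1$. The left side of the claim is therefore at least
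$$D(\Theta)+\tfrac\lambda2\|\Delta\|_1-\langle N,\Delta\rangle,\qquad N=2\lambda\,{\rm sign}(\Delta_{\mathcal S})+\eta\Sigma-(1-\eta)E_2 .$$
The matrix $\widetilde N=\Sigma^{-1/2}N\Sigma^{-1/2}$ satisfies
$$\|\widetilde N\|_{\rm op}\le C(\lambda d+\rho)\le\delta/2,\qquad \|\widetilde N\|_F^2\le C\big(\lambda^2(p+k)+\epsilon\eta p\big).$$
By (4), $\langle N,\Delta\rangle=\langle\widetilde N,2H+H^2\rangle\le\frac2\delta\|\widetilde N\|_F^2+\delta W(\Theta)$. ∎

For feasible $w$, let $w^G$ be $w$ with the entries in $B$ set to zero, and let $\eta(w)=\frac1h\sum_{i\in B}w_i\le\epsilon$. We have $\mathcal L(\Theta,w)\ge\mathcal L(\Theta,w^G)$, and $D$ has compact sublevel sets. Lemma 2 therefore shows that all minima used in this paper are attained.

When $h\le n-m$, let $\mathcal L_*$ be the minimum of $\mathcal L(\Theta^*,w)$ over feasible $w$ supported on $G$. Any $w^G$ can be completed to such a vector, so Lemma 1(a) gives
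$$\mathcal L_*\le\mathcal L(\Theta^*,w^G)+\eta(w)\big(p+7\sqrt{p\log p}\big). \tag{6}$$

**Lemma 3.** *Let $h\le n-m$. For all feasible $w$, $\Theta\succ0$ and $\delta\in[\delta_0,1/2]$,*
$$\mathcal L(\Theta,w)-\mathcal L_*\ge(1-\delta)D(\Theta)+\frac\lambda2\|\Delta\|_1-(1+C\delta)\,\eta(w)p-\frac C\delta\lambda^2(p+k).$$

*Proof.* Combine $\mathcal L(\Theta,w)\ge\mathcal L(\Theta,w^G)$, Lemma 2 and (6). Then use $W\le D$, $\ 2\eta\sqrt{p\log p}\le\epsilon\eta p+\lambda^2p$, and $\epsilon\le2\rho^2\le2\delta^2$. ∎

## B Proof of Theorem 1

A global optimum has objective at most $\mathcal L_*$. Apply Lemma 3 with $\eta(w)\le\epsilon$, taking $\delta=1/2$ for the second bound. ∎

## C Proof of Theorem 2

**The clean fit.** The adversary will replace the first $m_1\le m$ samples. Let $(\Theta_0,w_0)$ minimize $\mathcal L$ over feasible weights supported on $G$, with $w_0$ a $0/1$ vector. Call the minimum $\mathcal L_0$. This fit does not depend on the values of the outliers. Since $\mathcal L_0\le\mathcal L_*$, Lemma 3 gives
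$$W(\Theta_0)+\lambda\|\Theta_0-\Theta^*\|_1=O(\lambda^2p). \tag{7}$$
Call node $j$ *regular* if $\|(\Theta_0-\Theta^*)e_j\|_1\le1$. All but $O(\lambda p)=o(p)$ nodes are regular.

**The outliers.** The construction has three parameters: an integer $t$ that is $1$ or a prime, a multiple $r\le p/(4d)$ of $t$, and $\beta>0$. Put $q=t^2$ and $\Lambda=\beta r$. We will always arrange that
$$\beta\to0,\qquad\lambda p=o(r),\qquad\lambda t\to0,\qquad\lambda^2t=o(\beta),\qquad q\log p=o(\Lambda). \tag{8}$$
Choose disjoint sets $J$ of $q$ regular *hubs* and $L$ of $r$ *leaves*, such that $J\cup L$ spans no edge of the true graph. A greedy choice succeeds, since degrees are below $d$ and $q=o(p)$.

We assign to each hub $j$ a set $L_j$ of $r/t$ leaves. Each leaf will lie in exactly $t$ of these sets, and two distinct leaves will share at most $\mu t$ of them.

- For $t=1$, take $L_j=L$ and $\mu=1$.
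- For prime $t$, use DeVore's design [15]. Identify $J$ with $\mathbb F_t^2$ and put $g=\lfloor\log p/\log t\rfloor$. Choose $r/t\le t^g$ polynomials of degree at most $g$ with zero constant term, and identify $L$ with all their constant shifts. Put a leaf in $L_j$ when its graph passes through $j$. Then $\mu=\min\{1,g/t\}$ works.

For $l\in J\cup L$, let $f_l=e_l/\sqrt{\Theta^*_{ll}}$. These vectors are orthonormal for the inner product given by $\Theta^*$. For $j\in J$, define
$$y_j=\sqrt{\beta/t}\sum_{l\in L_j}f_l,\qquad v_j=f_j+y_j,\qquad u_j=\Theta^*f_j .$$
Let $F,Y,V,U$ be the $p\times q$ matrices with columns $f_j,y_j,v_j,u_j$. Then $U^\top Y=0$ and $U^\top F=U^\top V=U^\top\Sigma U=I$. Each column of $U$ has $\ell_1$ norm $O(1)$.

**Every outlier will be one of the vectors $Mv_j$, where $M=p^4$.**

The next lemma shows that keeping these outliers forces a large error.

**Lemma 4.** *For $K\subseteq J$ and $\Theta\succ0$, let $a_K=\sum_{j\in K}y_j^\top\Theta y_j$ and $W=W(\Theta)$.*

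*(a) $\big|a_K-\Lambda|K|/q\big|\le\beta\big(\kappa\mu\|\Delta\|_1+2\sqrt{rW}+W\big)$.*

*(b) Suppose that $\Theta$ minimizes $\mathcal L(\cdot,w)$, and that $w$ gives weight one to a copy of $Mv_j$ for each $j\in K$. Then*
$$\sum_{j\in K}v_j^\top\Theta v_j\le1,\qquad\Big|\Big(\sum_{j\in K}f_j^\top\Theta f_j\Big)^{1/2}-\sqrt{a_K}\Big|\le1,\qquad\sqrt W\ge\sqrt{a_K}-1-\sqrt q .$$

*Proof.* (a) We have $y_j^\top\Theta^*y_j=\Lambda/q$. In $\sum_{j\in K}y_j^\top\Delta y_j$, the coefficient of $f_l^\top\Delta f_{l'}$ lies in $[0,\mu\beta]$ for $l\ne l'$ and in $[0,\beta]$ for $l=l'$. The off-diagonal terms satisfy $|f_l^\top\Delta f_{l'}|\le\kappa|\Delta_{ll'}|$. For the diagonal terms, the vectors $\Sigma^{-1/2}f_l$ are orthonormal, so (4) gives $\sum_{l\in L}|f_l^\top\Delta f_l|\le2\sqrt{rW}+W$.

(b) By (5), $\frac{M^2}h\sum_{j\in K}v_j^\top\Theta v_j\le p$. This gives the first claim, and the triangle inequality gives the second. For the third,
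$$\Big(\sum_{j\in K}f_j^\top\Theta f_j\Big)^{1/2}\le\|(I+H)\Sigma^{-1/2}F\|_F\le\sqrt q+\sqrt W.\qquad∎$$

We next bound the cost of keeping them.

**Lemma 5.** *Under (8), there is a feasible $(\Theta_1,w_1)$ that gives weight one to all $m_1$ outliers and satisfies*
$$\mathcal L(\Theta_1,w_1)\le\mathcal L_0+(1+o(1))\Lambda-(1-o(1))\,m_1p/h .$$

*Proof.* Let $P=I-VU^\top$ and
$$\Theta_1=P^\top\Theta_0P+M^{-2}UU^\top\succ0 .$$
Since $PV=0$, every outlier has distance $1$ under $\Theta_1$. With $Q=V^\top\Theta_0V+M^{-2}I$,
$$\Theta_1-\Theta_0=UQU^\top-\Theta_0VU^\top-UV^\top\Theta_0 .$$
We compare $\mathcal L(\Theta_1,w_0)$ with $\mathcal L_0$ term by term.

*Penalty.* The rows of $V$ have $\ell_1$ norm $O(1)$ on $J$ and $O(\sqrt{t\beta})$ on $L$, and they vanish elsewhere. By regularity, (7) and $\lambda p=o(r)$,
$$\|\Theta_0V\|_1=O\big(q+r\sqrt{t\beta}\big),\qquad\|Q\|_1=O\big((1+\sqrt{t\beta})(q+r\sqrt{t\beta})\big).$$
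Hence, by (8),
$$\lambda\big(\|\Theta_0V\|_1+\|Q\|_1\big)=O\big(q+\Lambda\sqrt{\lambda^2t/\beta}+\Lambda\lambda t\big)=o(\Lambda). \tag{9}$$
So the penalty changes by $o(\Lambda)$.

*Trace.* Lemma 4(a) and (7) give ${\rm tr}(Y^\top\Theta_0Y)=(1+o(1))\Lambda$. Regularity gives ${\rm tr}(F^\top\Theta_0F)=O(q)$. By Cauchy–Schwarz, ${\rm tr}\,Q=(1+o(1))\Lambda$. Lemma 1(b) and (5) give, respectively,
$$\langle S_{w_0},UQU^\top\rangle=(1+O(\rho))\,{\rm tr}\,Q+O(\lambda\|Q\|_1),$$
$$\langle S_{w_0},\Theta_0VU^\top\rangle=q+O(\lambda\|\Theta_0V\|_1).$$
With (9), these give $\langle S_{w_0},\Theta_1-\Theta_0\rangle=(1+o(1))\Lambda$.

*Determinant.* Let the columns of $N$ be a basis of $\ker U^\top$. Since $U^\top Y=0$, the matrices $[V,N]$ and $[F,N]$ have the same nonzero determinant. In the basis $[V,N]$, the form $\Theta_1$ is block diagonal, with blocks $M^{-2}I$ and $N^\top\Theta_0N$. Applying the Hadamard–Fischer inequality to $\Theta_0$ in the basis $[F,N]$ gives
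$$\log\frac{\det\Theta_0}{\det\Theta_1}\le2q\log M+\sum_{j\in J}\log(f_j^\top\Theta_0f_j)\le O(q\log p)=o(\Lambda).$$

Altogether, $\mathcal L(\Theta_1,w_0)\le\mathcal L_0+(1+o(1))\Lambda$.

By (5) and (7), the samples kept by $w_0$ have average distance $\langle S_{w_0},\Theta_1\rangle\ge\langle S_{w_0},\Theta_0\rangle=(1-o(1))p$ under $\Theta_1$. Obtain $w_1$ by exchanging the $m_1$ most distant of them for the outliers. ∎

**Choice of parameters.** Fix $\gamma\in(0,1)$ and choose $\beta$ so that $\Lambda=(1-\gamma)\epsilon p$. Plant $\lfloor m/q\rfloor$ copies of each $Mv_j$. By passing to subsequences, it suffices to treat two cases.

*Case I: $m=o(\sqrt{n\log p})$.* Take $t=1$ and $r=\lfloor\min\{p/(4d),\,mp/\log^2p\}\rfloor$. Then $\beta\asymp\max\{\epsilon,\log^2p/n\}$, so $\lambda^2\ll\beta\ll\lambda$. Also $\log p=o(\Lambda)$ by hypothesis.

*Case II: $m\ge\sqrt n$.* Take a prime $t\asymp\epsilon^{3/4}/\lambda$ and the largest admissible $r$. Then $t\ge n^{1/9}$ for large $n$, so $\mu=O(1/t)$. Also $\beta\asymp\epsilon$, and
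$$\lambda t\asymp\epsilon^{3/4},\qquad\lambda^2t/\beta=O(\lambda n^{1/8}),\qquad q\log p\asymp\sqrt\epsilon\,m,\qquad\mu\beta/\lambda=O(\epsilon^{1/4}).$$

In both cases (8) holds, $\mu\beta=o(\lambda)$, and $m_1=q\lfloor m/q\rfloor=(1-o(1))m$.

**Conclusion.** Let $(\widehat\Theta,\widehat w)$ be a global optimum. As $\mathcal L$ is affine in $w$, we may take $\widehat w$ to be $0/1$ without changing $\widehat\Theta$. Lemma 5 gives
$$\mathcal L(\widehat\Theta,\widehat w)\le\mathcal L_0-(\gamma-o(1))\epsilon p. \tag{10}$$
Let $K$ be the set of hubs with a retained outlier, and put $\alpha=|K|/q$.

Theorem 1 gives $W(\widehat\Theta)+\lambda\|\widehat\Theta-\Theta^*\|_1=O(\beta r+\lambda^2p)$. Consequently
$$W(\widehat\Theta)=o(r),\qquad\mu\|\widehat\Theta-\Theta^*\|_1=o(r). \tag{11}$$
Lemma 4 now yields
$$a_K=(\alpha+o(1))\Lambda,\qquad W(\widehat\Theta)\ge(\alpha-o(1))\Lambda. \tag{12}$$

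It remains to show that $\alpha\to1$. In Case I, (10) forces some outlier to be retained, so $\alpha=1$.

In Case II, $\lambda^2=o(\epsilon)$ and $\eta(\widehat w)\le\alpha\epsilon$. Apply Lemma 3 with $\delta\to0$ slowly enough that $\delta\ge\delta_0$ and $\lambda^2/\delta=o(\epsilon)$. With (12), this gives
$$\mathcal L(\widehat\Theta,\widehat w)-\mathcal L_*\ge\alpha\Lambda-\alpha\epsilon p-o(\epsilon p)=-(\alpha\gamma+o(1))\epsilon p .$$
Since $\mathcal L_0\le\mathcal L_*$, comparison with (10) gives $\alpha\to1$.

Thus $W(\widehat\Theta)\ge(1-\gamma-o(1))\epsilon p$. Let $\gamma\to0$ sufficiently slowly and use $h/n\to1$. ∎

## D Proofs of Corollaries 1 and 2

For Corollary 1, first suppose $m/\log p\to\infty$. Then $\lambda^2(p+k)=o(\epsilon p)$, so Theorem 1 with $\delta\to0$ slowly gives the upper bound. Theorem 2 applies because $p\ge n$, and it gives the lower bound. If $m=O(\log p)$, Theorem 1 gives loss $O(p\log p/n)$. If $m/\log p$ is unbounded, the first part applies along a subsequence.

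For Corollary 2, use Case I with any regular hub $j$, choosing $L$ from the true graph alone. The outlier has positive weight by (10). Lemma 4(b) and (12) give
$$\widehat\Theta_{jj}/\Theta^*_{jj}=f_j^\top\widehat\Theta f_j=(1+o(1))\Lambda .$$

Let $L'=\{l\in L:\widehat\Theta_{jl}=0\}$ and $z=\sum_{l\in L'}f_l$. By (11) with $\mu=1$,
$$z^\top\widehat\Theta v_j=z^\top\widehat\Theta y_j=\sqrt\beta\,\big(|L'|+o(r)\big),\qquad z^\top\widehat\Theta z\le2r .$$
Since $v_j^\top\widehat\Theta v_j\le1$, Cauchy–Schwarz gives $|L'|\le r\sqrt{2/\Lambda}+o(r)=o(r)$. Every other leaf is joined to $j$ by a false edge. Again let $\gamma\to0$ slowly. ∎

## E Proof of Theorem 3

We build a competitor that fits every outlier at least as well as $\widetilde\Theta$ does, and that differs from $\Theta^*$ by a bounded matrix of rank at most $m$.

Let $T=\Sigma^{1/2}\widetilde\Theta\Sigma^{1/2}$. The vectors $\Sigma^{-1/2}X_i$, $i\in B$, span a space of dimension $s\le m$. Choose an orthonormal basis $\xi_1,\dots,\xi_s$ of it that diagonalizes the compression of $T$, with eigenvalues $b_1\le\dots\le b_s$. Define
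$$T'=I-\sum_{i\le s}(1-b_i)_+\,\xi_i\xi_i^\top,\qquad\Theta'=\Sigma^{-1/2}T'\Sigma^{-1/2}\succ0 .$$
Then $X_i^\top\Theta'X_i\le X_i^\top\widetilde\Theta X_i$ for all $i\in B$. The optimality of $\widetilde\Theta$ therefore implies
$$\mathcal L(\widetilde\Theta,w^G)\le\mathcal L(\Theta',w^G). \tag{13}$$

The difference $\Delta'=\Theta'-\Theta^*$ satisfies $\|\Delta'\|_F\le\kappa\sqrt m$, $\ \|\Delta'\|_1\le\kappa p\sqrt m$ and $|\langle\Sigma,\Delta'\rangle|\le m$. Averaging Lemma 1(b) over vertices gives $S_{w^G}=(1-\eta(w))\Sigma+E_1+E_2$, with the same bounds on $E_1$ and $E_2$. Hence
$$\mathcal L(\Theta',w^G)-\mathcal L(\Theta^*,w^G)\le D(\Theta')+C(\lambda p\sqrt m+m). \tag{14}$$

The term $D(\Theta')$ can be arbitrarily large, but it cancels. Cauchy interlacing gives $\theta_i\le b_i$ for the eigenvalues of $T$. The function $\chi$ in (1) is nonnegative and decreases to $0$ on $(0,1]$. So
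$$D(\widetilde\Theta)-W(\widetilde\Theta)\ge\sum_{i\le s}\chi(\min\{b_i,1\})=D(\Theta')-W(\Theta')\ge D(\Theta')-m. \tag{15}$$

Combining (13)–(15) with Lemma 2 at $\delta=1/2$ gives
$$W(\widetilde\Theta)+\lambda\|\widetilde\Theta-\Theta^*\|_1\le C\big(\lambda p\sqrt m+m+\epsilon^2p+\lambda^2(p+k)\big).$$
By (C-2), $m\le\sqrt{nm}\le\lambda p\sqrt m$ and $\epsilon^2p\le\sqrt\epsilon\,p\le2\lambda p\sqrt m$. ∎

## F Proof of Theorem 4

Suppose first that $h\le n-m$, and use the construction of Appendix C. Take $t=1$ if $m<4$, and otherwise a prime $t\in[\sqrt m/2,\sqrt m]$. Take the largest admissible $r$ and $\beta=\lambda/(6\kappa\mu)$. Plant each $Mv_j$ once. Then
$$\Lambda\asymp\lambda p/\mu\gtrsim\lambda p\max\{1,\ \sqrt m\log m/\log p\}.$$

Since $\lambda t\le\lambda\sqrt m\to0$ and $1/t\le\mu\le1$, the first four conditions in (8) hold. Both $q\log p/\Lambda$ and $qp/(h\Lambda)$ are $O(\lambda t^2\mu)$. This tends to zero, because either $t\le n^{1/5}$ or $\mu=O(1/t)$. So the fifth condition holds too.

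**A point with large error.** Let $(\widetilde\Theta,\widetilde w)$ minimize $\mathcal L$ subject to all outliers having weight one, with $\widetilde w$ a $0/1$ vector. Lemma 5 and Lemma 3 at $\delta=1/2$ give, for large $n$,
$$W(\widetilde\Theta)+\lambda\|\widetilde\Theta-\Theta^*\|_1\le3\Lambda. \tag{16}$$
By Lemma 4(a) and the choice of $\beta$, we get $a_J\ge(\frac12-o(1))\Lambda$. Lemma 4(b) then gives $W(\widetilde\Theta)\ge(\frac12-o(1))\Lambda$.

**This point is a local minimum.** We first bound the distance of an outlier $x=Mv_j$. By (5),
$$\widetilde\Theta^{-1}=S_{\widetilde w^G}+\lambda\Gamma+\tfrac{M^2}hVV^\top .$$
Multiplying by $\widetilde\Theta$ on the left and $u_j$ on the right gives
$$\tfrac Mh\,\widetilde\Theta x=u_j-\widetilde\Theta\,(S_{\widetilde w^G}+\lambda\Gamma)\,u_j .$$
Lemma 1(b) gives $\|S_{\widetilde w^G}\|_\infty=O(1)$, and (16) gives $\|\widetilde\Theta\|_1=O(p^2)$. So $\|\widetilde\Theta x\|_1=O(p^3/M)\le1$. The distance $\zeta=x^\top\widetilde\Theta x$ therefore satisfies
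$$\zeta=(\widetilde\Theta x)^\top(S_{\widetilde w}+\lambda\Gamma)(\widetilde\Theta x)\ge\zeta^2/h-\lambda,$$
which implies $\zeta\le h+1$.

By (5) and (16), the retained samples have average distance $(1-o(1))p>h+1$. Hence some retained good sample is strictly more distant than every outlier. By the optimality of $\widetilde w$, so are all $n-h$ discarded samples.

These strict inequalities persist for $\Theta$ near $\widetilde\Theta$. For such $\Theta$, every minimizer of $\mathcal L(\Theta,\cdot)$ gives all outliers weight one. It follows that $\mathcal L(\Theta,w)\ge\mathcal L(\widetilde\Theta,\widetilde w)$ for all feasible $w$.

**The case $h=n$.** Define $\Theta_0$, $\mathcal L_0$ and $\mathcal L_*$ from the full uncorrupted sample $Z_1,\dots,Z_n$. Then (6), Lemma 3 and (7) still hold. In the last step of Lemma 5, exchange the samples indexed by $B$ instead of the most distant ones. This gives $\mathcal L(\Theta_1,\mathbf 1)\le\mathcal L_0+(1+o(1))\Lambda$, which is all that (16) uses. The lower bound on $W(\widetilde\Theta)$ follows as before, and $\widetilde\Theta$ is now the Graphical Lasso estimate. ∎

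## G Proof of Theorem 5

Let $(\widehat\Theta,\widehat w)$ minimize (3), and put $\eta=\eta(\widehat w)$. By Lemma 1(a), the floor is inactive for good samples at $\Theta^*$. So the minimum of (3) is at most $\mathcal L_*$.

At the optimum, bound each good sample's term below by its distance, and each outlier's term below by the floor. With (6), this gives
$$\mathcal L(\widehat\Theta,\widehat w^G)+\eta\big(p-3\sqrt{p\log p}\big)\le\mathcal L_*\le\mathcal L(\Theta^*,\widehat w^G)+\eta\big(p+7\sqrt{p\log p}\big).$$
The terms $\eta p$ cancel, leaving
$$\mathcal L(\widehat\Theta,\widehat w^G)-\mathcal L(\Theta^*,\widehat w^G)\le10\epsilon\sqrt{p\log p}\le5(\epsilon^2p+\lambda^2p).$$
Lemma 2 with $\delta=1/2$, together with $W\le D$, completes the proof. ∎
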